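\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathit{re}}
\newcommand{\U}{\mathit{ue}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zl}{\underline{z}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Priority scheduling of heterogeneous energy stores: an explicit
and generically minimal reserve replaces linearisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy stores with different ratings and efficiencies may be scheduled
by giving each a marginal value and using them in order of priority.
Zachary showed that this procedure minimises unserved energy if the
value function may be treated as linear over each time step. We show
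that, with the true derivatives of the value function, it can remain far
from optimal however short the step. We then remove the hypothesis of
linearity. Given any non-anticipatory policy, we construct marginal
values, fixed $L\ge0$ steps in advance, with which the same procedure
serves at least as much energy by every time and on every sample path,
provided that the capacity and initial level of each store are raised by
a reserve. The reserve is an explicit function of $L$, the power ratings
and the efficiencies, and does not depend on the horizon or on the
generation-demand process. For generic ratings and efficiencies it is
exactly the least possible: if it is reduced at any one store, the
guarantee fails for some capacities, initial levels and process. We
evaluate it for a proposed GB storage system.
\end{abstract}

\noindent\textbf{Notation}

\smallskip
\begin{tabular}{ll}
$S=\{1,\dots,n\}$ & the stores, $n\ge2$\\
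$E_i,\ \eta_i$ & capacity and round-trip efficiency of store $i$\\
$P_i,\ Q_i$ & its output and input ratings, as energy per time step\\
$s(t),\ r(t)$ & levels at the end of step $t$, and their changes during it\\
$\re(t),\ \U(t)$ & residual energy in step $t$, and cumulative unserved energy\\
$o(t),\ \U^\circ(t)$ & levels and cumulative unserved energy of a reference policy\\
$w_a,\ g_a$ & rating and gain vector of block $a$ (Section~\ref{sec:model})\\
$v(t),\ L$ & marginal values, and the notice with which they are fixed\\
$B,\ Z$ & reserve vector and reserve polytope (see \eqref{eq:B} and \eqref{eq:Z})\\
$\one_i,\ |x|$ & $i$th unit vector, and $\sum_i|x_i|$\\
$x^+,\ x^-,\ x\wedge y$ & positive part, negative part and minimum, componentwise
\end{tabular}

\section{Introduction}
\label{sec:intro}

An electricity system supplied mainly by wind and sun is likely to rely
on several kinds of storage at once. Its operator must divide each
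surplus or shortfall among stores which differ in capacity, power and
efficiency, without knowing the weather to come. Zachary~\cite{Z}
proposed a simple way of doing so. Each store $i$ is given a marginal
value $v_i$. Stores are charged in decreasing order of $\eta_iv_i$ and
discharged in increasing order of $v_i$, and energy is moved from $i$ to
$j$ when $v_i<\eta_jv_j$. We call this the \emph{priority procedure}.
The main result of that paper \cite[Proposition~2]{Z} is that the
procedure is optimal, with $v$ the gradient of the value function, under
the hypothesis that this function may be replaced by its linear
approximation over each time step.

No bound is given there for the effect of the replacement, and it need
not be small. The procedure leaves at most one store part-loaded,
whereas an optimal policy may have to share a load. Alternating between
two priority orders imitates sharing, but may do so by passing energy
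through an inefficient store. In Example~\ref{ex:fail} the resulting
loss grows in proportion to the horizon, although each step is
negligible in comparison with the capacities.

The present paper replaces the hypothesis by an exact statement. Put
\begin{equation}
\label{eq:B}
B_i=\sum_{j\ne i}\Bigl[P_i\wedge P_j+P_i\wedge Q_j
+\eta_i\bigl(Q_i\wedge P_j+Q_i\wedge Q_j\bigr)\Bigr],\qquad i\in S.
\end{equation}
We show that, with $(L+1)B_i$ added to the capacity and initial level of
each store $i$, the priority procedure can match any non-anticipatory
policy on every sample path, even if its marginal values must be fixed
$L$ steps before they are used. We also show that, for generic ratings
and efficiencies, no component of $(L+1)B$ can be lowered if the
guarantee is to cover all capacities, initial levels and processes. The
marginal values are derived from the policy to be matched or, for $L=1$,
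from a value function. As in \cite[Proposition~2]{Z}, the solution of
the underlying dynamic programme is taken as given.

Exactly optimal rules are known for stores which only
discharge~\cite{CZ,ETA}, and for rechargeable stores under restrictive
conditions~\cite{ZTECA}. Those rules share load between tied stores. The
closest storage result that we know of is that of Elsaadany and
Almassalkhi~\cite{EA}. They show that a priority stack can deliver any
aggregate schedule which leaves a power margin and an energy buffer
proportional to the time step. Their stores have common efficiencies, a
common power-to-energy ratio, and equal input and output ratings. In
that setting their buffer, unlike \eqref{eq:B}, does not grow with $n$.
Our sufficiency result needs none of these restrictions, and our lower
bound shows that growth with $n$ cannot in general be avoided.

There is also a literature on following a fractional schedule by extreme
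decisions. It includes error diffusion on polytopes~\cite{AKMPST}, its
application to grid control~\cite{BBL}, and sum-up rounding~\cite{SBD}.
The accumulated error is there shown to be bounded, the target being
known at the moment when it is rounded. The variable-processor cup game
resembles the case of lossless stores with equal ratings and $L=0$, and
its optimal backlog is of order $n$~\cite{KW}. We borrow two further
ideas. One is that, in a vector balancing game, the zonotope generated
by the moves is both an invariant set and a lower bound for such sets;
see B\'ar\'any~\cite{B} and B\'ar\'any and Lim~\cite{BL}. The other is
that of steering by a reference trajectory, or by a regularised value
function~\cite{KS,CLSS}. The additional work here lies in realising the
choices by a single value per lossy store, fixed in advance, in allowing
for empty and full stores, and in proving an exact lower bound in terms
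of unserved energy itself.

Section~\ref{sec:model} recalls the model and restates the priority
procedure. Section~\ref{sec:results} gives the two main results,
Propositions~\ref{prop:suff} and~\ref{prop:nec}, and then explains which
function should be linearised in place of the value function.
Section~\ref{sec:gb} evaluates the reserve for a GB system, and
Section~\ref{sec:conc} discusses what remains open. The propositions are
proved in the Appendix.

\section{Model}
\label{sec:model}

We use the model of~\cite{Z}. Store $i$ has capacity $E_i$, ratings
$P_i,Q_i>0$ and efficiency $\eta_i\in(0,1]$. Its level is the energy
that it could deliver, so that losses occur on input. At times
$t=1,2,\dots$,
\begin{equation}
\label{eq:dyn}
s(t)=s(t-1)+r(t),\qquad 0\le s(t)\le E,\qquad
-P_i\le r_i(t)\le\eta_iQ_i .
\end{equation}
A decision $r$ draws from the system the net energy
\[
I(r)=\sum_{i\in S}\max(r_i,\,r_i/\eta_i).
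\]
The \emph{residual energy} $\re(t)$ is generation less demand. A
decision satisfying \eqref{eq:dyn} is \emph{feasible} if
$I(r(t))\le\re(t)$ whenever $\re(t)\ge0$, and $I(r(t))\ge\re(t)$
whenever $\re(t)\le0$. The unserved energy up to time $t$ is
\[
\U(t)=\sum_{t'\le t}\bigl(I(r(t'))-\re(t')\bigr)^+,
\]
and the energy served is $\sum_{t'\le t}\re(t')^- -\U(t)$.

The information available at time $t$ is described by a filtration
$(\mathcal F_t)$, trivial for $t\le0$, to which $\re$ is adapted. We
call a feasible policy \emph{non-anticipatory} if it is adapted. This
class contains the policies so named in~\cite{Z}, which use only
$s(t-1)$ and $\re(t)$, and also those which use past data or forecasts.
No stationarity or independence is assumed.

It is helpful to describe the priority procedure by a single list. Fix a
time step, with initial levels $s$ and residual energy $\re$, and put
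$p=P\wedge s$. Imagine that each store $i$ releases $p_i$, and that the
pool $\re+|p|$ is then handed back through $2n$ \emph{blocks}, two for
each store:
\begin{center}
\begin{tabular}{lccc}
block $a$ of store $i$ & rating $w_a$ & current size $\bar w_a$ & gain vector $g_a$\\
\hline
\emph{holding} & $P_i$ & $p_i$ & $\one_i$\\
\emph{charging} & $Q_i$ & $Q_i\wedge\bigl((E_i-s_i)/\eta_i\bigr)$ & $\eta_i\one_i$
\end{tabular}
\end{center}
Energy placed in a holding block is energy which the store does not
discharge after all. An \emph{allocation} is a vector $y=(y_a)$ with
\[
0\le y_a\le\bar w_a,\qquad
\sum_ay_a=\beta:=(\re+|p|)^+\wedge\sum_a\bar w_a .
\]
For any vector $y$ we write $\rho(y)=-p+\sum_ay_ag_a$ for the resulting
change of levels.

A \emph{merit order} is an ordering of the blocks in which the holding
block of each store precedes its charging block. Filling the blocks in
this order gives an allocation $y$ with at most one partly filled block,
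and with $I(\rho(y))=\beta-|p|$. The decision $\rho(y)$ is therefore
feasible, and leaves unserved the least possible amount,
\begin{equation}
\label{eq:ell}
\ell=(\re+|p|)^- .
\end{equation}

Given positive marginal values $v\in\R^S$, the \emph{worth} of block $a$
is $v\cdot g_a$. The priority procedure fills the blocks in a merit
order of decreasing worth. To see that this agrees with
\cite[Proposition~2]{Z}, scale $v$ so that every $v_i<1$. The linear
programme solved there is
\begin{equation}
\label{eq:lp}
\text{maximise}\quad v\cdot r-\bigl(I(r)-\re\bigr)^+
\quad\text{over feasible }r .
\end{equation}
Every feasible $r$ equals $\rho(y)$ for some $0\le y\le\bar w$ with
$\sum_ay_a=I(r)+|p|$. Hence \eqref{eq:lp} is a fractional knapsack
problem, and the above filling solves it. We call $v$ \emph{regular} if
it is positive and blocks of different stores have different worths. The
solution is then unique.

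A \emph{priority policy with notice $L$}, for an integer $L\ge0$, is one
which applies the procedure at every time $t$, with the values $v(t)$
and the order of any tied blocks being $\mathcal F_{t-L}$-measurable.
For $L=0$ the priorities may depend on the current residual energy. For
$L=1$ they are settled at the end of the preceding step.

\section{Performance of priority policies}
\label{sec:results}

Section~\ref{sec:suff} shows that the reserve $(L+1)B$ is enough, and
Section~\ref{sec:nec} that for generic stores it is needed.
Section~\ref{sec:value} relates these results to value functions.

\subsection{Sufficient reserves}
\label{sec:suff}

By a \emph{pair} we mean a set $\{a,b\}$ of two blocks belonging to
different stores. Put $m_{ab}=w_a\wedge w_b$, and define the following
sum of line segments (a zonotope):
\begin{equation}
\label{eq:Z}
Z=\sum_{\{a,b\}}m_{ab}\,[g_a,g_b]\subset\R^S .
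\end{equation}
The vector \eqref{eq:B} is $B=\sum_{\{a,b\}}m_{ab}(g_a+g_b)$, so that
$0\le z\le B$ for all $z\in Z$. For regular $v$, let $\zl(v)$ be the
point of $Z$ which minimises $v\cdot z$. It is obtained by choosing in
each pair the block of lower worth.

\begin{proposition}
\label{prop:suff}
Let $L\ge0$ and $R=(L+1)B$. Consider any non-anticipatory policy for
stores with capacities $E^\circ$, and let $o(t)$ and $\U^\circ(t)$ be
its levels and unserved energy. For stores with the same ratings and
efficiencies, capacities $E\ge E^\circ+R$ and any initial levels $s(0)$,
there is a priority policy with notice $L$ and regular marginal values
such that, on every sample path,
\begin{equation}
\label{eq:main}
\U(t)\le\U^\circ(t)+\bigl|\bigl(o(0)+R-s(0)\bigr)^+\bigr|
\qquad\text{for all }t .
\end{equation}
In particular $\U(t)\le\U^\circ(t)$ if $s(0)\ge o(0)+R$, as is the case
when the stores start full.
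\end{proposition}

The idea is most easily seen for $L=1$. Relative to the reference
policy, putting $a$ ahead of $b$ moves at most $m_{ab}$ units of energy
from $b$ to $a$ in one step. We therefore let each pair own $2m_{ab}$
units, divided between its two blocks, and give priority to the block
with the smaller share. The difficulty is that these $2n(n-1)$
comparisons must all come from just $n$ marginal values. When no such
values exist, the shares can be made more nearly equal, as a matter of
bookkeeping, without needing more energy in any store.

The result may also be read as a statement about a fixed set of stores.
For a given finite horizon, let $U^*(E)$ be the infimum of expected
unserved energy over non-anticipatory policies, for stores of capacities
$E$ which start full.

\begin{corollary}
\label{cor:same}
Suppose that the stores start full and that
$\varepsilon=(L+1)\max_iB_i/E_i<1$.
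\begin{enumerate}
\item The infimum of expected unserved energy over priority policies
with notice $L$ lies between $U^*(E)$ and $U^*(E-(L+1)B)$.
\item For every non-anticipatory policy there is a priority policy with
notice $L$, for the same stores, which serves at least $1-\varepsilon$
times as much energy by every time and on every sample path.
\end{enumerate}
\end{corollary}

The first part is immediate. For the second, multiply all levels and
rates of the given policy by $1-\varepsilon$. Since $I$ is positively
homogeneous, the result is feasible for the capacities
$(1-\varepsilon)E$ and serves $1-\varepsilon$ times as much energy. Now
apply Proposition~\ref{prop:suff}. As $P_i$ and $Q_i$ are energies per
step, $\varepsilon$ is, for fixed $L$, proportional to the length of the
step. The convergence to optimality is thus of first order, uniformly
over horizons and processes.

\subsection{Necessary reserves}
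\label{sec:nec}

We call the ratings and efficiencies \emph{generic} if
\begin{itemize}
\item[-] the efficiencies $\eta_i$ are distinct and less than $1$;
\item[-] the ratios $\gamma_i=\eta_iQ_i/P_i$ are distinct;
\item[-] $w_a\ne w_b$ for every pair $\{a,b\}$.
\end{itemize}
These conditions exclude only a set of parameters of measure zero. They
allow $P_i=Q_i$.

\begin{proposition}
\label{prop:nec}
Let the ratings and efficiencies be generic, let $L\ge0$, and let
$R\ge0$ have $R_i<(L+1)B_i$ for at least one $i$. Then there are
capacities $E^\circ$, initial levels $o(0)$, a finite horizon and a
residual energy process with finitely many sample paths such that, with
the filtration generated by that process,
\begin{enumerate}
\item some policy which uses only the current levels and residual
energy serves all demand;
\item with capacities $E^\circ+R$ and initial levels $o(0)+R$, every
priority policy with notice $L$ has positive expected unserved energy.
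\end{enumerate}
The second assertion holds even if arbitrary merit orders, and
independent randomisation, are allowed.
\end{proposition}

For generic stores, then, a reserve $R$ is adequate in all circumstances
\emph{if and only if} $R\ge(L+1)B$. A deficiency at one store cannot be
made up by any excess at the others. Informally, the process can
concentrate on one pair at a time until the whole allowance of that pair
has been driven into one of its two stores. Each store must have room
for all of its allowances together, since whatever does not fit is lost
when that store is next filled.

\subsection{Value functions}
\label{sec:value}

In this section the horizon $T$ and the $\sigma$-field $\mathcal F_T$
are finite, so that optimal policies exist and satisfy the dynamic
programming recursion. Let $-V_t(s)$ be the least expected unserved
energy after time $t$, given $\mathcal F_t$ and $s(t)=s$. The rule
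of~\cite{Z} takes $v(t)$ to be the gradient at $s(t-1)$ of $V_{t-1}$ or
of $V_t$, according to how the time index is read. The next example
applies to both readings.

\begin{example}
\label{ex:fail}
\emph{Failure of direct linearisation.} Let $N\ge3$ and take
\[
(P_1,Q_1,\eta_1)=(4,4,\tfrac12),\quad
(P_2,Q_2,\eta_2)=(1,8,\tfrac14),\quad
E_1=E_2=20N,\quad s(0)=(12N,N+\tfrac12).
\]
Let $\sigma$ be uniform on $\{0,\dots,N\}$. The residual energy is $4$
for $\sigma$ steps and then $-5$ for $N+\sigma$ steps. With probability
$1/5$, independently of $\sigma$, a second shortfall follows, in which
it is $-4$ for $2N-\sigma+1$ steps. It is otherwise zero up to $T=4N+1$,
and nothing else is observed. For $t\le\sigma$ we use the coordinates
$\alpha=s_1-12N$ and $\xi=s_2-N-t$.

Starting from time $\sigma$, at least $\xi^-$ is unserved in the first
shortfall, since store~1 can supply only $4$ per step. If the second
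occurs, total demand exceeds stored energy by $4-\alpha-\xi$. Expected
unserved energy is therefore at least
\begin{equation}
\label{eq:term}
\tfrac45\xi^-+\tfrac15(4-\alpha-\xi)
=\tfrac15\bigl(4-\alpha-\min(5\xi,\xi)\bigr).
\end{equation}
If $|\xi|\le1$, $\alpha\ge-4N$ and $\alpha+\xi^+\le4$, this is attained
by serving demand greedily, using store~2 first.

In a step of surplus, feasibility gives $r_1+4r_2\le4$ and
$r_1+2r_2\le2$, so that $\alpha+\min(4\xi,2\xi)$ cannot increase. For
$|\xi|\le1$ the decision $r=(\min(4\xi,2\xi),\,1-\xi)$ preserves this
quantity and moves $\xi$ to $0$. Further,
$\min(5\xi,\xi)\le\min(4\xi,2\xi)$, with equality at $0$. Put
$q_t=\Pr(\sigma=t\mid\sigma\ge t)\in(0,1]$. It follows that, on the
event $\sigma\ge t$,
\[
5V_t=\alpha-4+q_t\min(5\xi,\xi)+(1-q_t)\min(4\xi,2\xi)
\]
throughout the region $|\xi|<1$, $\alpha>4-4N$, $\alpha+2\xi^+<4$. In
particular the optimal expected unserved energy is less than $1$.

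In this region the gradient is $\frac15(1,\,2-q_t)$ for $\xi>0$, and the
unique solution of \eqref{eq:lp} is then $r=(2,0)$. For $\xi<0$ the
gradient is $\frac15(1,\,4+q_t)$, and the unique solution is $r=(-4,2)$.
Under either reading, the gradient is evaluated at points of the region
with $\xi$ alternating between $\frac12$ and $-\frac12$. The two
decisions therefore alternate, and $\alpha$ falls by $2$ in every two
steps. At time $\sigma$ we have $\alpha+\xi\le4-\sigma$. By
\eqref{eq:term}, whatever is done afterwards, expected unserved energy
is at least $\Ex\sigma/5=N/10$.

Dividing times and energies by $N$ gives stores of fixed size and power,
with steps of length $1/N$, and the loss does not vanish as
$N\to\infty$. On the other hand $B=(7.5,\,4)$, and the optimal policy
above never exceeds the levels $E-2B$. By \eqref{eq:main}, the same
stores with the same initial levels admit a priority policy with notice
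$1$ whose expected unserved energy is less than $24$, for every $N$.
\end{example}

The example does not contradict \cite[Proposition~2]{Z}, but shows that
short steps do not justify its hypothesis. The remedy is to linearise a
different function. Suppose that $E\ge2B$, let $V^\circ_t$ be the value
function for the capacities $E-2B$, and define
\begin{equation}
\label{eq:W}
W_t(s)=\max\Bigl\{V^\circ_t(o)-\bigl|(o+z-s)^+\bigr|\ :\
0\le o\le E-2B,\ z\in2Z\Bigr\},\qquad s\in\R^S .
\end{equation}

\begin{proposition}
\label{prop:value}
Under the assumptions of this section, for each $t$ let $(o,z)$ attain
the maximum defining $W_{t-1}(s(t-1))$. There is a regular $v(t)$ such
that $z\ge\zl(v(t))+z'$ for some $z'\in Z$. Any such choices, made at
time $t-1$, give a priority policy with notice $1$ for which
\[
\Ex\,\U(T)\le-W_0(s(0)).
\]
If the stores start full, the right side is at most $U^*(E-2B)$.
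Whenever $W_{t-1}$ is differentiable at $s(t-1)$, the decision at time
$t$ solves \eqref{eq:lp} with $v=\nabla W_{t-1}(s(t-1))$.
\end{proposition}

The marginal values thus depend, as in~\cite{Z}, only on the current
levels and a value function. Where the gradient of $W_{t-1}$ exists, the
condition on $v(t)$ serves only to break its ties.

\section{Application to a GB storage system}
\label{sec:gb}

We use the system dimensioned in \cite[Example~2]{Z} for a net-zero GB
scenario, with hourly steps.

\begin{example}
\emph{Hydrogen store plus compressed air store.} The capacities quoted
in~\cite{Z} are 72.8 TWh and 2.5 TWh. They must be multiplied by
$\sqrt{\eta_i}$ to give deliverable energy. Formula \eqref{eq:B} then
yields the following.
\begin{center}
\begin{tabular}{lrrrrrr}
& $\eta_i$ & $P_i$ (GW) & $Q_i$ (GW) & $E_i$ (TWh) & $B_i$ (GWh) & $B_i/E_i$\\
\hline
hydrogen & 0.4 & 96.2 & 53.3 & 46.0 & 58.9 & 0.13\%\\
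compressed air & 0.7 & 21.0 & 21.1 & 2.09 & 71.5 & 3.4\%
\end{tabular}
\end{center}
Suppose that some non-anticipatory policy meets a given standard for
unserved energy with these stores. A priority policy then meets it with
stores larger by about 0.13\% and 3.4\%, the additions being initially
full, and with no extra power. The figures double if priorities are
fixed one step ahead. With five-minute steps they are divided by twelve.
These ratings and efficiencies are generic, so a smaller reserve could
be justified only by using more information about the capacities, the
initial levels or the residual energy process.
\end{example}

\section{Conclusions}
\label{sec:conc}

One marginal value per store is enough to reproduce the adequacy of any
non-anticipatory policy, at the price of the reserve $(L+1)B$. For
generic stores this is the exact worst-case price. The values must be
chosen with some care, since the derivatives of the true value function
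can lead to persistent and wasteful cross-charging.

The lower bound uses large capacities and events which may be very rare,
and a particular system may need much less. We have not determined the
least reserve for non-generic stores. Nor do our results certify the
exponential marginal values fitted to data in~\cite{Z}, or make the
value function easier to compute. Network constraints and leakage remain
to be treated.

\appendix
\section{Proofs}

We begin with four lemmas about a single time step, in the notation of
Section~\ref{sec:model}. The first is a one-step form of the coupling
behind \cite[Proposition~1]{Z}.

\begin{lemma}
\label{lem:couple}
Let $r^\circ$ satisfy the rate constraints, let $x$ and $x+r^\circ$ lie
between $0$ and $E$, and put $\ell^\circ=(I(r^\circ)-\re)^+$. At any
state $s$, with $\ell$ as in \eqref{eq:ell}, there is an allocation $y'$
such that
\[
\ell+\bigl|\bigl(x+r^\circ-s-\rho(y')\bigr)^+\bigr|
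\le\ell^\circ+\bigl|(x-s)^+\bigr| .
\]
\end{lemma}

\begin{proof}
Let $\bar r_i$ be the point of $[-s_i,E_i-s_i]$ nearest to $r^\circ_i$,
and put $\delta=(\bar r-r^\circ)^+$. Then
\begin{equation}
\label{eq:clip}
(x_i+r_i^\circ-s_i-\bar r_i)^+\le(x_i-s_i)^+-\delta_i .
\end{equation}
This is clear if $\bar r_i=r_i^\circ$. If $\bar r_i<r_i^\circ$, then
$s_i+\bar r_i=E_i$, and both $\delta_i$ and the left side vanish. If
$\bar r_i>r_i^\circ$, then $\bar r_i=-s_i$, and the left side is
$x_i+r_i^\circ=x_i-s_i-\delta_i$. In this last case both rates are
nonpositive, so that $I(\bar r)\le I(r^\circ)+|\delta|$. Hence
$\bar r=\rho(\bar y)$ for some $0\le\bar y\le\bar w$ with
\begin{equation}
\label{eq:total}
0\le\sum_a\bar y_a=I(\bar r)+|p|\le\re+|p|+\ell^\circ+|\delta| .
\end{equation}
In particular $\ell\le\ell^\circ+|\delta|$.

If $\sum_a\bar y_a\le\beta$, increase $\bar y$ to an allocation $y'$.
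Then $\rho(y')\ge\bar r$, and the result follows on summing
\eqref{eq:clip}. Otherwise $\beta<\sum_a\bar w_a$, so that
$\beta=\re+|p|+\ell$. Decrease $\bar y$ to an allocation $y'$. By
\eqref{eq:total} the total decrease is at most
$\ell^\circ+|\delta|-\ell$. Since $|g_a|\le1$, this also bounds
$|\bar r-\rho(y')|$, and the result again follows from \eqref{eq:clip}.
\end{proof}

Any two allocations $y,y'$ have the same total. Matching the positive
and negative parts of $y-y'$ therefore gives
\begin{equation}
\label{eq:transport}
\rho(y)-\rho(y')=\sum_{a:\,y_a>y'_a}\ \sum_{b:\,y_b<y'_b}
\theta_{ab}(g_a-g_b),\qquad 0\le\theta_{ab}\le w_a\wedge w_b .
\end{equation}

\begin{lemma}
\label{lem:step}
Let $y$ be the allocation made by the priority procedure for a regular
$v$, and let $y'$ be any allocation. Then
$\zl(v)+\rho(y)-\rho(y')\ge\zeta$ for some $\zeta\in Z$.
\end{lemma}

\begin{proof}
In each term of \eqref{eq:transport} we have $y_a>0$ and
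$y_b<\bar w_b$, so that $a$ precedes $b$. If they belong to the same
store, then $g_a-g_b\ge0$ and we discard the term. Otherwise the pair
contributes $m_{ab}g_b$ to $\zl(v)$, and
$m_{ab}g_b+\theta_{ab}(g_a-g_b)\in m_{ab}[g_a,g_b]$.
\end{proof}

\begin{lemma}
\label{lem:choose}
For each $z\in2Z$ there are a regular $v$ and a point $z'\in Z$ with
$z\ge\zl(v)+z'$.
\end{lemma}

\begin{proof}
The points of $2Z$ are the vectors
$z(f)=\sum_{\{a,b\}}(f_{ab}g_a+f_{ba}g_b)$, where $f\ge0$ and
$f_{ab}+f_{ba}=2m_{ab}$. Among such $f$ with $z(f)\le z$, choose one for
which as many pairs as possible are \emph{balanced}, meaning that
$f_{ab}=f_{ba}$. Let $\mathcal A=\{(a,b):f_{ab}<m_{ab}\}$.

By Ville's theorem of the alternative, either
$\sum_{\mathcal A}\theta_{ab}(g_a-g_b)\le0$ for some nonzero
$\theta\ge0$, or some $v\ge0$ satisfies $v\cdot(g_a-g_b)>0$ for all
$(a,b)\in\mathcal A$. In the first case, transfer $\lambda\theta_{ab}$
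from $f_{ba}$ to $f_{ab}$ for each $(a,b)\in\mathcal A$, increasing
$\lambda$ until another pair is balanced. No component of $z(f)$
increases, which contradicts the choice of $f$.

The second case therefore holds, and a small perturbation makes $v$
regular. In every pair the block $b$ of lower worth now has
$f_{ba}\ge m_{ab}$. Hence $z'=z(f)-\zl(v)$ belongs to $Z$.
\end{proof}

The proof is constructive. Starting from any representation of $z$, it
finds $v$ after at most $2n(n-1)$ transfers. The last lemma is needed
only for $L=0$.

\begin{lemma}
\label{lem:zero}
For each allocation $y'$ and each $z\in Z$, there are a regular $v$ and
a point $z'\in Z$ such that the allocation $y$ made by the priority
procedure for $v$ satisfies $z+\rho(y)-\rho(y')\ge z'$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the image under $\rho$ of the polytope of allocations. Let
$r^*$ maximise $\sum_ir_i$ over those $r\in\Pi$ with $r\ge\rho(y')$. By
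linear programming duality, $r^*$ maximises $v^*\cdot r$ over all of
$\Pi$ for some $v^*$ with every $v_i^*\ge1$. Let $F$ be the face of
maximisers and put $X=r^*-z+Z$. Since $r^*\in X\cap F$, there is a
minimal face $G$ of $F$ which meets $X$. We claim that $G$ is a vertex.

Suppose not. The allocations mapped into $G$ form a face of the polytope
of allocations. Let $A$ be the set of blocks whose coordinates are not
constant on that face. At a relative interior point of the face these
coordinates lie strictly between their bounds, so energy may be
exchanged in both directions between any two blocks of $A$. Thus
$g_a-g_b$ is parallel to $G$ for all $a,b\in A$. If such $a$ and $b$
belong to the same store, then $v^*\cdot(g_a-g_b)=0$ forces $g_a=g_b$.

Take a point of $X\cap G$. In its representation through \eqref{eq:Z},
let the terms for the pairs within $A$ range over their segments. This
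gives a compact convex set $X'\subset X$ which lies in the affine hull
of $G$ and meets $G$. By minimality it misses the relative boundary of
$G$, and so it lies in the relative interior. A linear function $h$
which is not constant on $G$ therefore has a strictly shorter range on
$X'$ than on $G$. But its range on $X'$ has length
\[
\sum_{\{a,b\}\subset A}m_{ab}\,|h(g_a-g_b)|,
\]
and by \eqref{eq:transport} its range on $G$ is no longer than this. The
contradiction proves the claim.

We thus have a vertex $\hat r=r^*-z+z'$ of $F$, with $z'\in Z$. It is
the unique maximiser of $v\cdot r$ over $\Pi$ for all $v$ in an open set
whose closure contains $v^*$, and hence for some regular $v$. The
priority procedure maximises $v\cdot\rho(y)$, so that $\rho(y)=\hat r$.
Finally $z+\hat r-\rho(y')\ge z+\hat r-r^*=z'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Along with the policy we construct points $z(t)\in(L+1)Z$ such that
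\begin{equation}
\label{eq:pot}
\U(t)-\U^\circ(t)+\bigl|\bigl(o(t)+z(t)-s(t)\bigr)^+\bigr|
\end{equation}
is nonincreasing in $t$. Since $z(0)\le R$, this gives \eqref{eq:main}.

At time $t$ put $x=o(t-1)+z(t-1)$ and $r^\circ=o(t)-o(t-1)$. Both $x$
and $x+r^\circ$ lie between $0$ and $E$, because $0\le z(t-1)\le R$.
Apply Lemma~\ref{lem:couple} at $s=s(t-1)$ to obtain $y'$. Every merit
order leaves exactly $\ell$ unserved. It is therefore enough to arrange
that
\begin{equation}
\label{eq:need}
z(t)\le z(t-1)+r(t)-\rho(y'),
\end{equation}
for then $o(t)+z(t)-s(t)\le x+r^\circ-s-\rho(y')$, and the lemma shows
that \eqref{eq:pot} does not increase.

For $L=0$, start from any $z(0)\in Z$. Lemma~\ref{lem:zero} provides
$v(t)$ and $z(t)$ satisfying \eqref{eq:need}.

For $L\ge1$ we maintain the form
\[
z(t)=\zeta(t)+\sum_{k=1}^L\zl(v(t+k)),\qquad\zeta(t)\in Z,
\]
starting from any $\zeta(0)\in Z$ and any regular $v(1),\dots,v(L)$. At
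time $t$ the decision $r(t)$ is made with the values $v(t)$ already
chosen. Lemma~\ref{lem:step} gives $\zeta\in Z$ with
$\zeta\le\zl(v(t))+r(t)-\rho(y')$. Lemma~\ref{lem:choose} then gives a
regular $v(t+L)$ and $\zeta(t)\in Z$ with
$\zeta(t)+\zl(v(t+L))\le\zeta(t-1)+\zeta$. These two inequalities imply
\eqref{eq:need}.

In both cases $v(t+L)$ depends only on quantities known at time $t$. The
choices may be made measurably: fix one regular vector for each merit
order arising from such a vector, use the first that is suitable, and
take lexicographic minima for the other choices, which are from compact
sets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Suppose that $R_1<(L+1)B_1$. Choose an integer $J\ge2$ such that
$\kappa=L+1-1/J$ satisfies $\kappa B_1>R_1$. We define a game for the
\emph{excess} $e=s-o$ of the enlarged system over the reference system.
We then show that the excess cannot be kept nonnegative, and finally
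realise the game by a residual energy process.

\medskip\noindent\emph{1. The game.}
Let $v^\tau=(\tau,v_2,\dots,v_n)$, where $\tau\ge0$ and the $v_j$ are
positive. A block $a$ of store~1 and a block $b$ of store $j\ne1$ have
equal worth at just one value $\tau=\tau_{ab}$. For given $j$ these
values are $v_j$ times $1$, $\eta_j$, $1/\eta_1$ and $\eta_j/\eta_1$,
which are distinct by genericity. Fix the $v_j$ so that all $4(n-1)$
values $\tau_{ab}$ are distinct. At $\tau_{ab}$ the only tie is then
that between $a$ and $b$.

For such a pair write $\{a,b\}=\{c,c'\}$ with $m_{ab}=w_c<w_{c'}$, and
let $H$ be the total rating of the blocks of greater worth. For each
$\theta\in\{0,1/J,\dots,1\}$, an \emph{ordinary move} $(a,b,\theta)$ is
a time step in which all blocks have their rated sizes and
$\re=\beta-|P|$, where
\[
H+w_c<\beta<H+w_{c'} .
\]
We choose a different $\beta$ for each move. The reference system fills
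the blocks of greater worth, puts $\theta m_{ab}$ in $c$, and puts the
remainder in $c'$. It uses a charging block only if the corresponding
holding block is full, so its decision is feasible and leaves nothing
unserved. The enlarged system uses some merit order.

The allocations maximising $v^{\tau_{ab}}\cdot\rho(y)$ are exactly those
of the form just described, with $\theta\in[0,1]$. In all of them $c'$
is partly filled. A merit order which produces one of them must
therefore put $\chi m_{ab}$ in $c$, where $\chi=1$ if $c$ precedes $c'$
and $\chi=0$ otherwise. There are finitely many moves and merit orders.
Hence there is a $\delta>0$ such that, in any move $(a,b,\theta)$,
\begin{equation}
\label{eq:dich}
\text{either $v^{\tau_{ab}}\cdot e$ falls by at least $\delta$,}\quad
\text{or $e$ changes by }(\chi-\theta)m_{ab}(g_c-g_{c'}).
\end{equation}
In the latter case $v^{\tau_{ab}}\cdot e$ is unchanged.

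There is one further move, the \emph{reset}, which replaces $e_1$ by
$R_1$ and leaves the other components alone. Play starts from $e=R$. A
\emph{strategy} assigns a merit order to each finite sequence of moves
ending in an ordinary move, for use in that move. It must assign the
same order to two sequences which consist of a common beginning followed
by $k\le L$ ordinary moves each. It \emph{survives} $N$ moves if $e\ge0$
after every sequence of at most $N$ moves.

\medskip\noindent\emph{2. For some $N$, no strategy survives $N$ moves.}
Otherwise, by K\"onig's lemma, one strategy survives for ever. Let $K$
be the set of excesses which can be reached under it, all of them
nonnegative, and put
\[
\phi(\tau)=\inf_{e\in K}v^\tau\cdot e,\qquad\tau\ge0 .
\]
This function is finite, concave and nondecreasing. Since a reset may
follow any sequence,
\begin{equation}
\label{eq:reset}
\phi(\tau)\le\phi(0)+\tau R_1 .
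\end{equation}

Fix $\tau=\tau_{ab}$ and $0<\epsilon<\delta$. Take a sequence leading to
an excess $e^*$ with $v^\tau\cdot e^*<\phi(\tau)+\epsilon$, and consider
its continuations by moves of the form $(a,b,\theta)$. The first
alternative in \eqref{eq:dich} can never occur. The excess thus has the
form $e^*+\xi m_{ab}(g_c-g_{c'})$, and each move adds $\chi-\theta$ to
$\xi$. The values of $\xi$ so reached are multiples of $1/J$. They are
bounded, since $e\ge0$ and $g_c-g_{c'}$ has components of both signs.
Let $\xi_0$ be the least of them.

Choose the first $\theta$ so that $\xi\equiv\xi_0-1/J\pmod1$ after that
move, whatever the value of $\chi$. The next $L$ merit orders, and so
the next $L$ values of $\chi$, do not depend on the next $L$ values of
$\theta$. Taking all of these values of $\theta$ equal to $1$ leads to
some $\xi'\equiv\xi_0-1/J\pmod 1$. As $\xi'\ge\xi_0$, we have
$\xi'\ge\xi_0+1-1/J$. Taking them all equal to $0$ leads instead to
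$\xi'+L\ge\xi_0+\kappa$.

Hence $K$ contains points $e'$ and $e''$ with
$v^\tau\cdot e'=v^\tau\cdot e''<\phi(\tau)+\epsilon$ and
$e''_1-e'_1\ge\kappa m_{ab}|g_a|$. For $0<h<\tau$,
\[
\phi(\tau+h)+\phi(\tau-h)\le v^{\tau+h}\cdot e'+v^{\tau-h}\cdot e''
\le2\phi(\tau)+2\epsilon-h\kappa m_{ab}|g_a| .
\]
Let $\epsilon\to0$ and then $h\to0$. The slope of $\phi$ is seen to fall
by at least $\kappa m_{ab}|g_a|$ at $\tau_{ab}$. These points are
distinct, the amounts sum to $\kappa B_1$, and the slope is never
negative. So the slope is at least $\kappa B_1$ to the left of all the
$\tau_{ab}$. Concavity now gives $\phi(\tau)\ge\phi(0)+\tau\kappa B_1$
for small $\tau>0$, which contradicts \eqref{eq:reset}.

\medskip\noindent\emph{3. Realisation.}
Fix $N$ as in part~2. Call a step with $\re=|Q|$ a \emph{surplus step},
and one with $\re=-|P|$ a \emph{deficit step}. In these steps every
merit order respectively charges or discharges every store as far as
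possible, and we let the reference system do the same.

Choose integers $C\ge N\gamma_1$ and $C'\ge(C+N)/\gamma_1$. Put
$E_1^\circ=o_1(0)+CP_1$, and make the other capacities so large that
they never restrict a decision. A reset is realised by $C'$ surplus
steps followed by $C$ deficit steps. In both systems store~1 starts with
free space $CP_1$. During at most $N$ ordinary moves its charging block
keeps its rated size, and its free space never exceeds $(C+N)P_1$. A
reset therefore fills it in both systems and then restores the free
space $CP_1$. Thus the excess evolves as in the game, provided that no
store comes within one step of emptying.

Measure the level of each store $i$ in units of $P_i$. In either system,
$N$ moves change it by at most
$\Delta=N(C+C')\max(1,\gamma_1,\dots,\gamma_n)$. For a large $M$, put
$k_j=\lceil M/\gamma_j^2\rceil$, choose an integer
$D\ge\gamma_1\max_jk_j$, and set
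\[
o_i(0)/P_i=D+M/\gamma_i,\qquad i\in S.
\]
After at most $N$ moves we apply a \emph{test} of some store $j$. The
test begins with $D$ deficit steps and then $k_j$ surplus steps. By the
choice of $D$, store~1 has room for these surplus steps. If
$M/\gamma_i\ge\Delta+1$ for all $i$, then no level in either system has
so far fallen below one unit. The proviso above is then met, and these
steps do not alter $e$. The reference level of store $i$ is now within
$\Delta+\gamma_i$ of
\[
\frac M{\gamma_i}+\frac{M\gamma_i}{\gamma_j^2}
=\frac{2M}{\gamma_j}+\frac{M(\gamma_i-\gamma_j)^2}{\gamma_i\gamma_j^2}.
\]
Since the $\gamma_i$ are distinct, we may take $M$ so large that in
every case the reference level $\lambda$ of store $j$ is at least one
unit below that of every other store.

The test ends with $\lceil\lambda\rceil-1$ deficit steps, followed by
one step whose demand is $\sum_{i\ne j}P_i$ plus the energy remaining in
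the reference store $j$. The reference system meets this demand by
discharging every store as far as possible. The total demand in these
last steps is
\[
\lceil\lambda\rceil\sum_{i\ne j}P_i+\lambda P_j ,
\]
while the enlarged system can supply at most this amount plus $e_j$. If
$e_j<0$, it leaves energy unserved.

A sample path consists of any sequence of at most $N$ moves, followed by
any test, and padded to a common length with surplus steps. Give each of
these finitely many paths positive probability. The reference policy
needs only its levels $o$ and the current $\re$. It charges as far as
possible if $\re=|Q|$, discharges as far as possible if
$\re=-|P\wedge o|$, and otherwise makes the ordinary move identified by
$\re$. It serves all demand.

Any policy which chooses merit orders with notice $L$ defines a
strategy. By part~2, some sequence of at most $N$ moves makes some $e_j$
negative, and the policy fails on the path which continues with the test
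of $j$. For a randomised policy, apply this argument conditionally on
the randomisation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
The vector $v(t)$ exists by Lemma~\ref{lem:choose}. Let $r^\circ$ be an
optimal decision at time $t$ from the state $o$, for the capacities
$E-2B$, and let $\ell^\circ$ be the energy which it leaves unserved.
Then
\[
V^\circ_{t-1}(o)=
\Ex\bigl[V^\circ_t(o+r^\circ)-\ell^\circ\bigm|\mathcal F_{t-1}\bigr].
\]
Apply Lemma~\ref{lem:couple} with $x=o+z$ to obtain $y'$, and
Lemma~\ref{lem:step} to obtain $\zeta$. The point $z''=z'+\zeta\in2Z$
satisfies $z''\le z+r(t)-\rho(y')$, so that
\[
\ell+\bigl|(o+r^\circ+z''-s(t))^+\bigr|
\le\ell^\circ+\bigl|(o+z-s(t-1))^+\bigr| .
\]
Using $(o+r^\circ,z'')$ as a candidate in \eqref{eq:W}, we get
$\Ex[W_t(s(t))-\ell\mid\mathcal F_{t-1}]\ge W_{t-1}(s(t-1))$. Take
expectations, sum over $t$ and use $W_T\le0$ to obtain the first bound.
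If $s(0)=E$, the candidate $o=E-2B$, with any $z\in2Z$, gives
$W_0(E)\ge-U^*(E-2B)$.

Finally, suppose that $W=W_{t-1}$ has gradient $\pi$ at $s=s(t-1)$. By
\eqref{eq:W}, $0\le\pi_i\le1$ for all $i$, and
$W(s+\tilde z-z)\ge W(s)$ for all $\tilde z\in2Z$. Since $2Z$ is convex,
$z$ minimises $\pi\cdot\tilde z$ over $2Z$. So does the point
$\zl(v(t))+z'\le z$, and hence $\zl(v(t))$ minimises the same function
over $Z$. By \eqref{eq:Z}, this means that
$\pi\cdot g_a\ge\pi\cdot g_b$ for every pair in which $a$ precedes $b$
under $v(t)$. The same holds for the two blocks of any one store,
because $\pi\ge0$. The blocks are thus filled in nonincreasing order of
their worth under $\pi$, and the decision solves \eqref{eq:lp} with
$v=\pi$.
\end{proof}

\end{document}
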